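\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rmD}{\mathrm D}
\newcommand{\rmi}{\mathrm i}
\newcommand{\ex}{\mathrm e}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\yd}{y_{\rm d}}
\newcommand{\clC}{\mathcal C}
\newcommand{\clH}{\mathcal H}
\newcommand{\clL}{\mathcal L}
\newcommand{\clR}{\mathcal R}
\newcommand{\clS}{\mathcal S}
\newcommand{\clU}{\mathcal U}
\newcommand{\clV}{\mathcal V}
\newcommand{\fkk}{\mathfrak k}
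\newcommand{\ou}{\overline u}
\newcommand{\oJ}{\overline J}
\newcommand{\oV}{\overline{\mathcal V}}

\begin{document}

\title[Optimal switching controls based on point actuators]{Rigidity and nonexistence of optimal switching controls based on point actuators in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear-quadratic control of a reaction-convection-diffusion equation is considered, with finitely many Dirac delta actuators of which at most one may act at a time, and with the state penalized in the whole domain. It is shown that, in dimensions $d=2,3$ and for coefficients analytic in time, a finite horizon minimizer never switches: it uses one and the same actuator throughout. This fails for $d=1$. For $d=2,3$, coefficients Lipschitz in time, and any placement of two or more actuators, each finite horizon problem has no minimizer for a nonempty open cone of initial states. In the same setting, for square integrable initial states, the best control that cycles $N$ times through the actuators exceeds the infimum by $(c+o(1))N^{-(2-d/2)}$, with an explicit $c$ which is positive exactly when no minimizer exists. Finally, under a uniform finite cost condition, a switching receding horizon control based on convex subproblems is exponentially stabilizing and nearly optimal, and the first result extends to the infinite horizon.
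\end{abstract}

\maketitle

\section{Introduction}
The existence and the structure of optimal switching controls are investigated for the system
\begin{subequations}\label{sys}
\begin{align}
&\tfrac{\partial}{\partial t}y-\nu\Delta y+ay+b\cdot\nabla y=\sum_{j=1}^Mu_j(t)\delta_{x^j},\\
&y(0)=y_0.
\end{align}
\end{subequations}
The spatial domain $\Omega\subset\bbR^d$, $d\le3$, is either a bounded convex polygonal domain, with homogeneous Dirichlet or Neumann boundary conditions, or a flat torus. Further, $\nu>0$ and $x^1,\dots,x^M\in\Omega$ are $M\ge2$ distinct points. We put $H=L^2(\Omega)$, and $V=W^{1,2}_0(\Omega)$ in the Dirichlet case, $V=W^{1,2}(\Omega)$ otherwise. The mapping
\begin{equation}\label{coef}
t\mapsto(a(t,\cdot),b(t,\cdot))\in L^\infty(\Omega)\times W^{1,\infty}(\Omega)^d,\qquad t>0,
\end{equation}
is measurable and bounded, and $b$ is tangent to the boundary in the Neumann case. The coefficients are called \emph{Lipschitz in time} if \eqref{coef} is Lipschitz on bounded intervals, and \emph{analytic in time} if \eqref{coef} is real analytic. Autonomous systems have both properties.

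Given $\beta>0$, $T\in(0,\infty]$, and $y_0\in V'$, consider
\begin{equation}\label{P}
\clV_T(y_0)\coloneqq\inf_{u\in\clU^1_T}J_T(u),\qquad J_T(u)\coloneqq\frac12\int_0^T\bigl(|y(t)|_H^2+\beta|u(t)|^2\bigr)\,\rmd t.
\end{equation}
Here $\clU_T^m$ is the set of $u\in L^2((0,T),\bbR^M)$ with $|u(t)|_0\le m$ for almost all $t$, and $|v|_0$ is the number of nonzero entries of $v$. The elements of $\clU^1_T$ are the \emph{switching controls}.

Azmi, Kunisch, and Rodrigues \cite{AKR} proved that \eqref{sys} can be stabilized by switching controls, for suitable actuators, and proposed \eqref{P} for the computation of such controls. Their receding horizon result \cite[Thm.~5.6]{AKR} supposes that the finite horizon problem has a minimizer for every initial state \cite[Assum.~5.2]{AKR}, and they ask whether this can be guaranteed \cite[Sect.~7]{AKR}. We show that for $d\ge2$ and coefficients Lipschitz in time it never holds. The reason is that switching between point actuators is incompatible with optimality.

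\subsection{Main results}
For the infinite horizon we need the following finite cost condition: there is $C_0$ such that, for all $t_0\ge0$ and $y_0\in V'$, some control (not necessarily switching) and its state with $y(t_0)=y_0$ satisfy
\begin{equation}\label{fcc}
\int_{t_0}^\infty\bigl(|y(t)|_H^2+|u(t)|^2\bigr)\,\rmd t\le C_0|y_0|_{V'}^2.
\end{equation}
It holds for the coefficients and actuators considered in \cite{KRW,AKR}; see \cite[Proof of Thm.~5.6]{AKR}.

\begin{theorem}\label{T:rigid-Intro}
Let $d\in\{2,3\}$, let the coefficients be analytic in time, and let $y_0\in V'$.
\begin{enumerate}
\item[\rm(i)] If $T<\infty$ and $u$ is a local minimizer of $J_T$ in $\clU^m_T$, for the $L^2$-topology, then at most $m$ components of $u$ are not identically zero. In particular, a minimizer of \eqref{P} uses at most one actuator on the entire interval $(0,T)$.
\item[\rm(ii)] If $T=\infty$ and \eqref{fcc} holds, then a minimizer of \eqref{P} uses at most one actuator on $(0,\infty)$.
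\end{enumerate}
\end{theorem}

Under these hypotheses, therefore, the infimum is not attained as soon as some switching control does better than each actuator does alone. For example, take the unit square with Neumann conditions, $b=0$, a constant $a\le-\nu\pi^2$, and actuators satisfying \eqref{fcc}. For each $j$, a nonzero combination of $\cos\pi x_1$ and $\cos\pi x_2$ vanishes at $x^j$. The $j$th actuator alone can give a finite cost only if $y_0$ annihilates that combination. Hence the infinite horizon problem has no solution for $y_0$ outside a union of $M$ hyperplanes.

The next result does not need analyticity, and covers the coefficients used in the simulations of \cite[Sect.~6]{AKR}.

\begin{theorem}\label{T:nonex-Intro}
Let $d\in\{2,3\}$, let the coefficients be Lipschitz in time, and let $T<\infty$. For every $\beta>0$ and every placement of the $M\ge2$ actuators, the initial states for which \eqref{P} has no minimizer form a nonempty open cone in $V'$.
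\end{theorem}

Existence is restored by limiting the number of switches, and the resulting loss can be computed. Let $\clS_N$ be the set of controls made of $N$ \emph{rounds}. That is, $u\in L^2((0,T),\bbR^M)$ is in $\clS_N$ if there are times $0=t_0\le t_1\le\dots\le t_{NM}=T$ such that, on $(t_{l-1},t_l)$, all components of $u$ vanish except possibly the one with index $j\equiv l\pmod M$. Both the times and the amplitudes are free. Let $\ou$ be the unique minimizer in $L^2((0,T),\bbR^M)$ of the convex functional
\begin{equation}\label{Prel}
\oJ_T(u)\coloneqq\frac12\int_0^T\bigl(|y(t)|_H^2+\beta|u(t)|_1^2\bigr)\,\rmd t,\qquad|v|_1\coloneqq\sum_{j=1}^M|v_j|.
\end{equation}

\begin{theorem}\label{T:price-Intro}
Let $d\in\{2,3\}$, let the coefficients be Lipschitz in time, and let $T<\infty$ and $y_0\in H$. Put $\gamma=2-\frac d2$. Then $J_T$ has a minimizer $u^N$ in $\clS_N$, and
\begin{equation}\label{price}
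\lim_{N\to\infty}N^\gamma\bigl(J_T(u^N)-\clV_T(y_0)\bigr)=\Bigl(\int_0^TE(t)^{\frac1{1+\gamma}}\,\rmd t\Bigr)^{1+\gamma},
\end{equation}
where $E(t)\coloneqq0$ if $\ou(t)=0$, and otherwise
\begin{equation}\label{E}
E(t)\coloneqq c_*\,|\ou(t)|_1^2\sum_{j=1}^M\sum_{n=1}^\infty\frac1{n^{2+\gamma}}\sin^2\Bigl(\pi n\frac{|\ou_j(t)|}{|\ou(t)|_1}\Bigr),
\end{equation}
with $c_*=(16\pi^3\nu)^{-1}$ for $d=2$ and $c_*=(8\pi^{7/2}\nu^{3/2})^{-1}$ for $d=3$. The limit is positive if, and only if, \eqref{P} has no minimizer. In that case the measures $\frac1N\sum_{n=1}^N\delta_{t_{nM}}$ associated with $u^N$ converge weakly to the probability measure with density proportional to $E^{1/(1+\gamma)}$.
\end{theorem}

\begin{remark}
A control with fewer than $N$ switches, made in any order, belongs to $\clS_N$, and the controls in $\clS_N$ have fewer than $MN$ switches. Thus, in the setting of Theorem~\ref{T:price-Intro}, if \eqref{P} has no minimizer then the smallest excess cost with $N$ switches has the exact order $N^{-1}$ for $d=2$ and $N^{-1/2}$ for $d=3$.
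\end{remark}

\begin{remark}
Let us describe the mechanism behind Theorem~\ref{T:rigid-Intro}. An optimal control selects the actuator at which the adjoint state is largest in modulus. Switching an actuator on lowers that modulus, at a rate governed by $\int_0^1|\ex^{t\nu\Delta}\delta_{x^j}|_H^2\,\rmd t$. This integral is infinite precisely when $d\ge2$, and then the new actuator loses its lead at once. For $d=1$ a minimizer can switch; see Proposition~\ref{P:1d}.
\end{remark}

\subsection{Computational approach}
By Theorem~\ref{T:nonex-Intro}, a receding horizon scheme cannot rely on minimizers of \eqref{P}. In Section~\ref{S:rhc} the subproblems are replaced with the minimization of \eqref{Prel}, and the first part of each minimizer is rounded to a switching control. Under \eqref{fcc} alone, for a long enough horizon and a fine enough rounding, this sampled state feedback is exponentially stabilizing. It switches a bounded number of times per sampling interval, and its cost is within any prescribed factor larger than one of $\clV_\infty(y_0)$.

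\subsection{Related literature}
The closest works are those of Clason, Ito, and Kunisch \cite{CIK} and of Clason, Rund, Kunisch, and Barnard \cite{CRKB}. They convexify switching problems, identify $\frac\beta2|\cdot|_1^2$ as the convex envelope of the constrained control cost, and derive the optimality system used below. In \cite{CIK} it is noted that the nonconvex problem may have no solution, and \cite[Rem.~3.2]{CRKB} points out the difficulty of deciding when the convex minimizer is a switching control. The simulations in \cite{CRKB}, with indicator functions as actuators, show minimizers with several switches.

For null controllability, where the state has no running cost, Zuazua \cite{Zua} and Chaves-Silva, Ervedoza, and Souza \cite{CES} use the time analyticity of the adjoint state to construct switching controls. In our problem the adjoint equation is forced by the controlled state. Its analyticity is then not available beforehand, and it is obtained only after all switches of finite order have been excluded.

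Rounding of relaxed controls for partial differential equations is studied by Hante and Sager \cite{HS}, and bounds on the number of switches by Buchheim, Gr\"utering, and Meyer \cite{BGM}. The optimality of periodic patterns for exponential kernels, which enters Theorem~\ref{T:price-Intro}, is due to Giuliani, Lebowitz, and Lieb \cite{GLL}, who build on ideas of M\"uller \cite{Mul} and of Chen and Oshita. The receding horizon analysis follows the relaxed dynamic programming arguments in \cite{Gru,AK}.

\subsection{Notation}
We write $\bbR_+=(0,\infty)$, and $\clL(X,Y)$ for the bounded linear operators from $X$ into $Y$. The Euclidean and maximum norms of a vector are $|v|$ and $|v|_\infty$. For an interval $I$, $W(I,X,Y)$ consists of the $f\in L^2(I,X)$ with $\dot f\in L^2(I,Y)$. By $\|\cdot\|$ we denote the $L^2$-norm in time of a function with values in $H$, $\bbR^M$, or $\bbR$. The unitary Fourier transform in time is $f\mapsto\widehat f$.

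The class $\clH^\alpha(I,X)$ consists of the locally bounded functions if $\alpha=0$, of the locally $\alpha$-H\"older functions if $0<\alpha\le1$, and of the functions with derivative in $\clH^{\alpha-1}(I,X)$ if $1<\alpha<2$. The value of a constant $C$ may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.

\subsection{Contents}
We treat \eqref{sys} as an instance of the evolution equation
\begin{equation}\label{sys-abs}
\dot y+Ay+\Arc(t)y=Bu,\qquad y(0)=y_0,
\end{equation}
under the assumptions in Section~\ref{S:assum}. The absence of switches is proven in Section~\ref{S:rigid} and the nonexistence of minimizers in Section~\ref{S:nonex}. Controls with $N$ rounds are the subject of Section~\ref{S:price}, and the receding horizon control that of Section~\ref{S:rhc}. In Section~\ref{S:concrete} the abstract results are applied to \eqref{sys}. Section~\ref{S:final} lists some open questions.

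\section{Assumptions}\label{S:assum}
Let $V\subset H=H'$ be real separable Hilbert spaces.

\begin{assumption}\label{A:A}
The inclusion $V\subset H$ is dense and compact. The operator $A\in\clL(V,V')$ is symmetric, and $\langle A\cdot,\cdot\rangle$ is the scalar product of $V$.
\end{assumption}

Let $(e_n)$ be an orthonormal basis of $H$ with $Ae_n=\alpha_ne_n$, $\alpha_n>0$. We put $H_r\coloneqq\rmD(A^r)$ for $r\in\bbR$, so that $H_{1/2}=V$ and $H_{-r}=H_r'$.

\begin{assumption}\label{A:Arc}
We have $\Arc\in L^\infty(\bbR_+,\clL(H,V'))$, and $B\in\clL(\bbR^M,H_{-1})$ is injective.
\end{assumption}

Let $I$ be a bounded interval. By the standard energy estimates (cf.~\cite[Lem.~3.2]{AKR}), the equation $\dot y+Ay+\Arc y=f\in L^2(I,H_{-1})$, with initial value in $V'$, is well posed in $W(I,H,H_{-1})\subset\clC(\overline I,V')$. The adjoint equation $-\dot p+Ap+\Arc^*p=g\in L^2(I,H)$, with final value in $V$, is well posed in $W(I,H_1,H)\subset\clC(\overline I,V)$. The constants depend on $I$ only through its length.

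We denote by $Lu$ the solution of \eqref{sys-abs} with $y_0=0$, and by $L_0u$ the same solution for $\Arc=0$. The difference $Lu-L_0u$ solves the state equation with the forcing $-\Arc L_0u$. Hence, on bounded intervals,
\begin{equation}\label{LL0}
\|Lu-L_0u\|+\max_t|(Lu-L_0u)(t)|_{V'}\le C\|L_0u\|.
\end{equation}

The last assumption is a local Weyl law for the actuators.

\begin{assumption}\label{A:B}
There are $\sigma\in[\frac12,1)$ and $\kappa>0$ such that, for all $\xi\in\bbR^M$,
\[
\lim_{\lambda\to\infty}\lambda^{-2\sigma}\sum_{\alpha_n\le\lambda}\langle B\xi,e_n\rangle^2=\frac\kappa{2\sigma}|\xi|^2.
\]
\end{assumption}

Assumptions~\ref{A:A}--\ref{A:B} are in force in Sections~\ref{S:rigid}--\ref{S:rhc}, unless stated otherwise. We set $\gamma\coloneqq2-2\sigma\in(0,1]$ and fix numbers $s$ and $\vartheta$ with
\begin{equation}\label{exponents}
\sigma<s<1,\qquad\tfrac\gamma3<\vartheta<1-s.
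\end{equation}
For $\Lambda\ge1$, $\omega\in\bbR$, and $h>0$ define
\[
\psi_\Lambda(\omega)\coloneqq\int_\Lambda^\infty\frac{\lambda^{2\sigma-1}}{\lambda^2+\omega^2}\,\rmd\lambda,\qquad
\fkk(h)\coloneqq\frac12\int_1^\infty\lambda^{2\sigma-2}\ex^{-h\lambda}\,\rmd\lambda.
\]
Then $\psi_1(\omega)\asymp(1+|\omega|)^{-\gamma}$. For small $h$ we have $\fkk(h)\asymp h^{\gamma-1}$ if $\gamma<1$, and $\fkk(h)\asymp\log\frac1h$ if $\gamma=1$. In both cases $\fkk(h)\to\infty$ as $h\to0$.

\begin{lemma}\label{L:B}
We have $B\in\clL(\bbR^M,H_{-s})$ and $|\ex^{-tA}B\xi|_H\le Ct^{-\sigma}|\xi|$. Moreover,
\begin{align}
|(\rmi\omega+A)^{-1}B\xi|_H^2&=(\kappa+o(1))\psi_1(\omega)|\xi|^2&&\text{as }|\omega|\to\infty,\label{symbol}\\
K(h)\coloneqq\tfrac12B^*A^{-1}\ex^{-hA}B&=\fkk(h)(\kappa\mathbf1+o(1))&&\text{as }h\to0,\label{kernel}
\end{align}
uniformly in $\xi\in\mathbb C^M$. The left-hand side of \eqref{symbol} is $\asymp\psi_1(\omega)|\xi|^2$ for all $\omega\in\bbR$.
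\end{lemma}

\begin{proof}
Let $F(\lambda)$ be the sum in Assumption~\ref{A:B}. Each quadratic form to be estimated is $\int f\,\rmd F=\int(-f')F\,\rmd\lambda$ for a positive decreasing $f$, namely $\lambda^{-2s}$, $\ex^{-2t\lambda}$, $(\lambda^2+\omega^2)^{-1}$, or $(2\lambda)^{-1}\ex^{-h\lambda}$. We insert the asymptotics of $F$. In the last two cases a bounded range of $\lambda$ contributes $O(\omega^{-2})=o(\psi_1(\omega))$ and $O(1)=o(\fkk(h))$, respectively. The matrix statements follow by polarization. The final assertion follows from \eqref{symbol}, continuity in $\omega$, and the injectivity of $B$.
\end{proof}

\section{Absence of switches}\label{S:rigid}
In this section we allow a target $\yd\in L^\infty(I,H)$, where $I\subset\bbR_+$ is a bounded open interval. An \emph{extremal} is a triple
\[
(y,p,u)\in W(I,H,H_{-1})\times W(I,H_1,H)\times L^2(I,\bbR^M)
\]
which satisfies, with $q\coloneqq-B^*p$,
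\begin{align}
&\dot y+Ay+\Arc y=Bu,\qquad-\dot p+Ap+\Arc^*p=y-\yd,\label{os}\\
&u(t)\text{ maximizes }v\mapsto q(t)\cdot v-\tfrac\beta2|v|^2\text{ over }\{|v|_0\le m\},\quad\text{for a.e. }t\in I.\label{max}
\end{align}
No conditions are imposed at the endpoints of $I$. An index $j$ is \emph{active} at time $t$ if $u_j(t)\ne0$. By \eqref{max} we have $\beta u_j(t)\in\{0,q_j(t)\}$, the number of active indices is $\min\{m,|q(t)|_0\}$, and
\begin{equation}\label{order}
|q_j(t)|\ge|q_i(t)|\quad\text{if $j$ is active at time $t$ and $i$ is not.}
\end{equation}
Comparing \eqref{max} at two times also gives, for all $t,t'$ outside a null set,
\begin{equation}\label{mono}
(u(t)-u(t'))\cdot(q(t)-q(t'))\ge0.
\end{equation}

\begin{theorem}\label{T:rigid}
Let $\Arc\colon I\to\clL(H,V')$ and $\yd\colon I\to H$ be real analytic, and let $(y,p,u)$ be an extremal. Then $q$ is real analytic and, for each $j$, either $u_j=0$ on $I$ or $\beta u_j=q_j$ on $I$. At most $m$ components of $u$ are not identically zero.
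\end{theorem}

The proof has three parts. We first exclude jumps of $u$, then jumps of its derivatives, and finally zeros of $q_j$ of infinite order. Since the restriction of an extremal to a subinterval is an extremal, we may suppose that the data are analytic in a neighborhood of $\overline I$.

\subsection{Auxiliary results}
\begin{lemma}\label{L:pmp}
Let $T<\infty$ and let $u$ be a local minimizer of $J_T$ in $\clU_T^m$. Then $u$, its state $y$, and the adjoint state with $p(T)=0$ form an extremal on $(0,T)$, with $\yd=0$.
\end{lemma}

\begin{proof}
Let $t$ be a Lebesgue point of $q$, $q\cdot u$, and $|u|^2$, and let $|v|_0\le m$. Put $w=(v-u)1_{(t,t+h)}$. For small $h>0$,
\[
0\le J_T(u+w)-J_T(u)=\int_t^{t+h}\Bigl(\tfrac\beta2(|v|^2-|u|^2)-q\cdot(v-u)\Bigr)\,\rmd\tau+\tfrac12\|Lw\|^2.
\]
By \eqref{LL0}, Lemma~\ref{L:B}, and Young's inequality, $\|Lw\|\le C|w|_{L^\rho}$ for some $\rho<2$. Hence $\|Lw\|^2\le Ch^{2/\rho-1}\|w\|^2=o(h)$. Dividing by $h$ and letting $h\to0$ gives \eqref{max}.
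\end{proof}

\begin{lemma}\label{L:smooth}
Let $r\in\bbR$, and let $z\in L^2_{\rm loc}(I,H_r)$ solve $\pm\dot z+Az=f\in L^2_{\rm loc}(I,H_{r-s})$.
\begin{enumerate}
\item[\rm(i)] If $f\in L^\rho_{\rm loc}(I,H_{r-s})$, then $z\in L^{\rho'}_{\rm loc}(I,H_r)$ whenever $0\le\frac1\rho-\frac1{\rho'}\le\vartheta$.
\item[\rm(ii)] If $f\in\clH^\alpha(I,H_{r-s})$ with $0\le\alpha\le1$, then $z\in\clH^{\alpha+\vartheta}(I,H_r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the sign $+$ and put $\Gamma(t)=\ex^{-tA}1_{t>0}$. If a smooth cutoff $\zeta$ equals one near a given time, then $z-\Gamma*(\zeta f)$ solves the homogeneous equation near that time, so it is smooth there. In $\clL(H_{r-s},H_r)$ the norms of $\Gamma(t)$ and $\dot\Gamma(t)$ are at most $Ct^{-s}$ and $Ct^{-s-1}$, and they decay exponentially. Young's inequality gives (i).

Writing $\Delta_hg=g(\cdot+h)-g$, we also get $|\Delta_h\Gamma|_{L^1}\le C|h|^{1-s}$. Therefore $\Delta_h^2(\Gamma*\zeta f)=\Delta_h\Gamma*\Delta_h(\zeta f)$ is uniformly $O(|h|^{\alpha+1-s})$. Now (ii) follows from $\vartheta<1-s$ and the characterization of H\"older classes by second differences \cite[Ch.~V, Sect.~4]{Ste}.
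\end{proof}

From now on $z\coloneqq(y,p)$ and $X\coloneqq H\times H_s$. For an extremal we have $\beta|u|\le|q|\le C|p|_{H_s}$. Since $s>\frac12$, it follows that
\begin{equation}\label{rhs}
|Bu-\Arc y|_{H_{-s}}+|y-\Arc^*p|_H\le C|z|_X.
\end{equation}
Starting from $z\in L^2(I,X)$, finitely many applications of Lemma~\ref{L:smooth} give $z\in\clH^\vartheta(I,X)$. In particular, $q$ is continuous.

\begin{lemma}\label{L:sob}
Let $\Arc$ and $\yd$ be Lipschitz on $I$. Let $(y,p,u)$ belong to the spaces above and satisfy \eqref{os} and \eqref{mono}. Then, with $\varrho(t)\coloneqq\operatorname{dist}(t,\partial I)$,
\[
\varrho\dot y\in L^2(I,H),\qquad\varrho\dot q\in L^2(I,\bbR^M),\qquad u\in W^{\sigma,2}_{\rm loc}(I,\bbR^M).
\]
The corresponding bounds depend on the triple only through bounds for $\|y\|$ and $|p|_{W(I,H_1,H)}$.
\end{lemma}

\begin{proof}
Let $0<h<\varepsilon$ and $\zeta=\max\{\varrho-\varepsilon,0\}$. Put $D_h=h^{-1}\Delta_h$, $Y=D_hy$, and $P=D_hp$. On the support of $\zeta$,
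\[
\dot Y+AY+\Arc Y=BD_hu+f,\qquad-\dot P+AP+\Arc^*P=Y+g,
\]
where $f=-(D_h\Arc)y(\cdot+h)$ and $g=-(D_h\Arc^*)p(\cdot+h)-D_h\yd$. Uniformly in $h$ and $\varepsilon$, $f$ is bounded in $L^2(V')$, and $g$ and $P$ are bounded in $L^2(H)$. The function $\zeta P$ solves the adjoint equation with zero final value and forcing $\zeta(Y+g)-\dot\zeta P$. Thus
\begin{equation}\label{zetaP}
|\zeta P|_{L^2(I,H_1)}\le C(1+\|\zeta Y\|).
\end{equation}
Next,
\[
\tfrac{\rmd}{\rmd t}(Y,P)_H=-D_hu\cdot D_hq-|Y|_H^2+\langle f,P\rangle-(Y,g)_H,
\]
and the first term on the right is nonpositive by \eqref{mono}. We multiply by $\zeta^2$, integrate, and use \eqref{zetaP}:
\[
\|\zeta Y\|^2\le\int_I\Bigl(2\zeta\dot\zeta(Y,P)_H+\zeta^2\langle f,P\rangle-\zeta^2(Y,g)_H\Bigr)\,\rmd t\le C(1+\|\zeta Y\|).
\]
Hence $\|\zeta Y\|\le C$. Letting $h\to0$ and then $\varepsilon\to0$ proves the first two assertions.

Now let $\zeta\in\clC^\infty_c(I)$. Then $f_1\coloneqq\dot\zeta y-\zeta\Arc y$ belongs to $W^{1,2}(\bbR,V')$, and
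\begin{equation}\label{fourier}
(\rmi\omega+A)^{-1}B\,\widehat{\zeta u}=\widehat{\zeta y}-(\rmi\omega+A)^{-1}\widehat{f_1}.
\end{equation}
The right-hand side, multiplied by $1+|\omega|$, is in $L^2(\bbR,H)$. By Lemma~\ref{L:B}, the function $(1+|\omega|)^{2-\gamma}|\widehat{\zeta u}|^2$ is integrable, and $2-\gamma=2\sigma$.
\end{proof}

\subsection{Exclusion of switches of finite order}
If $q$ is of class $\clC^k$, we put
\[
Z_k^j\coloneqq\{t\in I\mid q_j(t)=\dot q_j(t)=\dots=q_j^{(k)}(t)=0\}.
\]
For $k\ge0$, consider the following property of an extremal.
\begin{quote}
$(\mathrm H_k)$\quad We have $z\in\clC^k(I,X)$ and, for each $j$, there is a function $\chi_j\colon I\to\{0,1\}$, locally constant on $I\setminus Z_k^j$, such that $\beta u_j=\chi_jq_j$.
\end{quote}
Under $(\mathrm H_0)$ the representative $\beta^{-1}\chi_jq_j$ of $u_j$ is continuous, and then \eqref{max} holds for every $t$.

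\begin{lemma}\label{L:H0}
If $\Arc$ and $\yd$ are Lipschitz on $I$, then every extremal satisfies $(\mathrm H_0)$.
\end{lemma}

\begin{proof}
Let $I'\subset I$ be a compact interval on which $q_j$ does not vanish. There $\chi_j=\beta u_j/q_j$ takes the values $0$ and $1$, so $|\chi_j(t)-\chi_j(t')|\le C|u_j(t)-u_j(t')|^2$. Since $\sigma\ge\frac12$, Lemma~\ref{L:sob} gives
\[
\int_{I'}\int_{I'}\frac{|\chi_j(t)-\chi_j(t')|}{|t-t'|^2}\,\rmd t\,\rmd t'<\infty.
\]
A measurable function for which this integral is finite is constant almost everywhere \cite{Bre}.
\end{proof}

\begin{lemma}\label{L:Hk}
If $\Arc$ and $\yd$ are of class $\clC^\infty$, then $(\mathrm H_k)$ implies $(\mathrm H_{k+1})$.
\end{lemma}

\begin{proof}
Put $n=k+1$, and write $z_l=(y_l,p_l)$ for the $l$th time derivative of $z$.

\emph{Step 1: one more derivative of $z$.} We have $u\in\clC^k$ and $\beta u_j^{(l)}=\chi_jq_j^{(l)}$ for $l\le k$. Indeed, this is clear outside $Z_k^j$, and at $t\in Z_k^j$ we have $\chi_j(t')q_j^{(l)}(t')=o(|t'-t|^{k-l})$. If $\chi_j(t)\ne\chi_j(t')$, then $[t,t']$ meets $Z_k^j$. Consequently
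\begin{equation}\label{osc}
\beta|u_j^{(k)}(t)-u_j^{(k)}(t')|\le\operatorname{osc}_{[t,t']}q_j^{(k)}\qquad\text{for all }t<t'.
\end{equation}
Differentiating \eqref{os} we obtain, for $l=k$,
\begin{equation}\label{os-l}
\dot y_l+Ay_l=Bu^{(l)}-\Arc y_l+f_l,\qquad-\dot p_l+Ap_l=y_l-\Arc^*p_l+g_l,
\end{equation}
where $f_l\in\clC^1(I,V')$ and $g_l\in\clC^1(I,H)$ involve only the data and derivatives of $z$ of order less than $l$. By \eqref{osc} and Lemma~\ref{L:smooth}, $z_k\in\clH^\alpha(I,X)$ implies $z_k\in\clH^{\alpha+\vartheta}(I,X)$, for $0\le\alpha\le1$. After finitely many steps we get $z\in\clC^n(I,X)$.

By \eqref{osc}, $u^{(k)}$ is now locally Lipschitz. Thus \eqref{os-l} holds for $l=n$ as well, with $u^{(n)}$ locally bounded and with $f_n,g_n$ of class $\clC^1$. We apply Lemma~\ref{L:smooth} once to $y_n$ and twice to $p_n$, and find
\begin{equation}\label{reg-n}
y_n\in\clH^\vartheta(I,H),\qquad p_n\in\clH^{2\vartheta}(I,H_s).
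\end{equation}

\emph{Step 2: structure of a switch.} A point $t_0\in Z_k^l\setminus Z_n^l$ is an isolated zero of $q_l$, so $\chi_l$ is constant on each side of $t_0$. To prove $(\mathrm H_n)$ we must show that the two constants agree. Suppose that they do not.

Let $S$ be the set of indices $j$ with $t_0\notin Z_n^j$. Near $t_0$ we have $|q_j(t)|\ge C^{-1}|t-t_0|^n$ for $j\in S$, and $q_j(t)=o(|t-t_0|^n)$ for $j\notin S$. On one side of $t_0$ the index $l\in S$ is inactive, although $q_l\ne0$. By \eqref{order}, $S$ has more than $m$ elements. Hence, for $t\ne t_0$ close to $t_0$, exactly $m$ indices are active, all of them in $S$, and the active set is constant on each side of $t_0$.

The two active sets differ. So some index $i$ is active only before $t_0$, and some index $j$ only after $t_0$. By $(\mathrm H_k)$, both $q_i$ and $q_j$ vanish at $t_0$ exactly to the order $n$. With $c\coloneqq q^{(n)}(t_0)$, inequality \eqref{order} for $t<t_0$ gives
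\begin{equation}\label{cicj}
|c_i|\ge|c_j|>0.
\end{equation}
Moreover, by \eqref{reg-n}, in a neighborhood $I'$ of $t_0$,
\[
\beta u^{(n)}=\xi1_{t>t_0}+w,\qquad w\in\clH^\vartheta(I',\bbR^M),
\]
for a vector $\xi\in\bbR^M$ with $\xi_j=c_j$ and $\xi_i=-c_i$.

\emph{Step 3: the response to the switch.} Define
\[
y^\sharp(t)\coloneqq\beta^{-1}1_{t>t_0}A^{-1}\bigl(\mathbf1-\ex^{-(t-t_0)A}\bigr)B\xi,\qquad
p^\sharp(t)\coloneqq\int_t^\infty\ex^{-(\tau-t)A}y^\sharp(\tau)\,\rmd\tau.
\]
Then $\dot y^\sharp+Ay^\sharp=\beta^{-1}B\xi1_{t>t_0}$ and $-\dot p^\sharp+Ap^\sharp=y^\sharp$. The function $B^*p^\sharp$ is continuous, and $B^*\dot p^\sharp(t)=\beta^{-1}K(t-t_0)\xi$ for $t>t_0$.

The forcing in the equation for $y_n-y^\sharp$ is $\beta^{-1}Bw-\Arc y_n+f_n\in\clH^\vartheta(I',H_{-s})$. Hence $y_n-y^\sharp\in\clH^{2\vartheta}(I',H)$. The forcing for $p_n-p^\sharp$ is then $y_n-y^\sharp-\Arc^*p_n+g_n\in\clH^{2\vartheta}(I',H)$. Since $2\vartheta<1$, we get $p_n-p^\sharp\in\clH^{3\vartheta}(I',H_s)$. Therefore, as $h\downarrow0$,
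\begin{align*}
q^{(n)}(t_0+h)&=c-\frac1\beta\int_0^hK(\tau)\xi\,\rmd\tau+O\bigl(h^{\min\{1,3\vartheta\}}\bigr)\\
&=c-\frac1\beta(\kappa\xi+o(1))\int_0^h\fkk(\tau)\,\rmd\tau.
\end{align*}
We used \eqref{kernel}, the inequality $3\vartheta>\gamma$, and the fact that $\int_0^h\fkk$ has the order $h^\gamma$ if $\gamma<1$ and $h\log\frac1h$ if $\gamma=1$.

Since $\xi_j=c_j$ and $\xi_i=-c_i$, just after $t_0$ we have
\[
0<q_j^{(n)}/c_j<1<q_i^{(n)}/c_i.
\]
Taylor's formula and \eqref{cicj} give, for small $h>0$,
\[
|q_j(t_0+h)|<\frac{|c_j|h^n}{n!}\le\frac{|c_i|h^n}{n!}<|q_i(t_0+h)|.
\]
This contradicts \eqref{order}, because $j$ is active at time $t_0+h$ and $i$ is not.
\end{proof}

\subsection{Proof of Theorem~\ref{T:rigid}}
By Lemmas~\ref{L:H0} and~\ref{L:Hk}, $(\mathrm H_n)$ holds for all $n$. Thus $z\in\clC^\infty(I,X)$ and
\[
\beta|u^{(n)}|\le|q^{(n)}|\le C|z_n|_X,
\]
with $C$ independent of $n$. We deduce analyticity by the method of Morrey and Nirenberg \cite{MN}. Let $D$ be such that the $l$th derivatives of $\Arc$ and $\yd$ are bounded by $C\,l!\,D^l$.

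Let $n\ge1$ and $[t-\varepsilon,t+\varepsilon]\subset I$. We write Duhamel's formula for $y_n(t)$ from an initial time $r$, and average over $r\in(t-\varepsilon,t-\frac\varepsilon2)$. An integration by parts in $r$ bounds the average of $\ex^{-(t-r)A}\dot y_{n-1}(r)$ by $C\varepsilon^{-1}\sup|y_{n-1}|_H$. We argue likewise for $p_n$, backwards in time and in $H_s$. With the Leibniz rule this gives
\[
|z_n(t)|_X\le\frac C\varepsilon\sup|z_{n-1}|_X+C\varepsilon^{1-s}\Bigl(n!\,D^n+\sum_{l=0}^n\frac{n!}{l!}D^{n-l}\sup|z_l|_X\Bigr),
\]
where the suprema are taken over $[t-\varepsilon,t+\varepsilon]$.

Let $I'\subset I$ be a compact interval with $D|I'|\le1$. Put $\varrho=\operatorname{dist}(\cdot,\partial I')$ and $N_n=\max_{I'}\varrho^n|z_n|_X/n!$. Choose $\varepsilon=\varrho(t)/(n+1)$. On $[t-\varepsilon,t+\varepsilon]$ we have $\varrho^{-l}\le\ex\,\varrho(t)^{-l}$ for $l\le n$. Hence
\[
N_n\le CN_{n-1}+C|I'|^{1-s}\Bigl(1+\sum_{l=0}^nN_l\Bigr).
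\]
If $|I'|$ is small enough, independently of $n$, then $N_n\le C(1+\sum_{l<n}N_l)$. So $N_n$ grows at most geometrically, and $z$ and $q$ are analytic.

If $q_j\equiv0$, then $u_j\equiv0$. Otherwise the zeros of $q_j$ are isolated and have finite order. By the properties $(\mathrm H_n)$, the quotient $\beta u_j/q_j\in\{0,1\}$ is locally constant and does not change across them, so it is constant on $I$. Finally, each component of $u$ which is not identically zero is nonzero almost everywhere, so there are at most $m$ of them. \qed

\begin{remark}\label{R:smooth}
The analyticity of $\yd$ cannot be weakened to $\clC^\infty$. Take $\Arc=0$, $m=1$, $y_0=0$, and a control $u$ whose only nonzero components are two bump functions with disjoint supports in $(0,T)$. Choose $p\in\clC_c^\infty((0,T),H_1)$ with $-B^*p=\beta u$, and define $\yd$ by \eqref{os}. This gives a smooth target and an extremal that switches.
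\end{remark}

\section{Nonexistence of minimizers}\label{S:nonex}
From now on $m=1$ and $\yd=0$. In this section and in the next one, $T<\infty$.

\subsection{The convex problem}
Since $L$ is injective, $\oJ_T$ is strictly convex, and it has a unique minimizer $\ou$. Let $y$ be its state, $p$ the adjoint state with $p(T)=0$, and $q=-B^*p=-L^*y$. The optimality condition says that $q(t)$ is a subgradient of $\frac\beta2|\cdot|_1^2$ at $\ou(t)$. It implies \eqref{mono}. As in \cite[Prop.~3.1]{CRKB}, it can be written as
\begin{equation}\label{os-rel}
\beta\ou_j=\theta_jq_j,\qquad\theta_j\ge0,\qquad\sum_{j=1}^M\theta_j=1,\qquad\theta_j=0\ \text{ where }|q_j|<|q|_\infty,
\end{equation}
with measurable functions $\theta_j$.

Suppose that $y_0\in H$. Since \eqref{rhs} still holds, Duhamel's formulas give
\[
|z(t)|_X\le|y_0|_H+C\int_0^T|t-r|^{-s}|z(r)|_X\,\rmd r.
\]
By $\oJ_T(\ou)\le\oJ_T(0)$, the norm of $z$ in $L^2((0,T),X)$ is at most $C|y_0|_H$. Iterating Young's inequality we obtain $|z(t)|_X\le C|y_0|_H$. As $p$ is then the convolution of the backward kernel with a bounded function, the proof of Lemma~\ref{L:smooth} shows that
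\begin{equation}\label{q-holder}
|q(t)|\le C|y_0|_H,\qquad|q(t)-q(t')|\le C|y_0|_H|t-t'|^\vartheta,\qquad t,t'\in[0,T].
\end{equation}

Next we recall a standard rounding procedure (cf.~\cite{HS}). Divide a bounded interval $I$ into $N$ equal cells. On a cell where a control $u$ has mean $v\ne0$, let $\clR_Nu$ activate the actuators one after another, the $j$th for the fraction $|v_j|/|v|_1$ of the cell and with the amplitude $\operatorname{sign}(v_j)|v|_1$. If $v=0$, put $\clR_Nu=0$ on that cell.

\begin{lemma}\label{L:round}
Under Assumptions~\ref{A:A} and~\ref{A:Arc}, we have $\int_I|\clR_Nu|^2\,\rmd t\le\int_I|u|_1^2\,\rmd t$. For a common initial value, the states given by $u$ and $\clR_Nu$ differ by at most $\eta_N\|u\|$ in $L^2(I,H)\cap\clC(\overline I,V')$. Here $\eta_N\to0$, and $\eta_N$ depends on $I$ only through its length.
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. The difference $w=\clR_Nu-u$ has zero mean on each cell, and $\|w\|\le C\|u\|$. Bounded sequences of such functions tend weakly to zero as $N\to\infty$. The operator $L_0$ is compact from $L^2(I,\bbR^M)$ into $L^2(I,H)\cap\clC(\overline I,V')$, since $B$ is the limit in $\clL(\bbR^M,H_{-1})$ of its projections onto finitely many eigenfunctions. It is also translation invariant. The second claim now follows from \eqref{LL0}.
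\end{proof}

The functionals $J_T$ and $\oJ_T$ agree on $\clU_T^1$. Therefore
\begin{equation}\label{nogap}
\clV_T(y_0)=\oJ_T(\ou),\quad\text{and \eqref{P} has a minimizer if, and only if, }\ou\in\clU_T^1.
\end{equation}

\subsection{Initial states without a minimizer}
\begin{theorem}\label{T:nonex}
Let $M\ge2$ and let $\Arc$ be Lipschitz on $(0,T)$. Then the states $y_0$ for which \eqref{P} has no minimizer form a nonempty open cone in $V'$.
\end{theorem}

\begin{proof}
The set is a cone by homogeneity. If initial states converge in $V'$, the corresponding minimizers of $\oJ_T$ are bounded in $L^2$. They converge weakly to the minimizer for the limit state, by lower semicontinuity and uniqueness. By Lemma~\ref{L:sob} they are bounded in $W^{\sigma,2}_{\rm loc}$. Thus $y_0\mapsto\ou$ is continuous from $V'$ into $L^1((0,T),\bbR^M)$, and openness follows from \eqref{nogap}.

To see that the set is nonempty, take $y_0=\ex^{-hA}B\xi$ with $|\xi|=1$. We claim that, uniformly in $\xi$,
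\begin{equation}\label{q0}
q(0)=-\fkk(h)(\kappa\xi+o(1))\qquad\text{as }h\to0.
\end{equation}
Let $y^0$ be the uncontrolled state. Write $Lu(t)=\int_0^tG(t,r)u(r)\,\rmd r$, where
\[
G(t,r)=\ex^{-(t-r)A}B-\int_r^t\ex^{-(t-\tau)A}\Arc(\tau)G(\tau,r)\,\rmd\tau.
\]
Lemma~\ref{L:B} and the singular Gronwall inequality \cite[Lem.~7.1.1]{Hen} give, with norms in $H$,
\begin{align*}
|G(t,r)|&\le C(t-r)^{-\sigma},&|G(t,r)-\ex^{-(t-r)A}B|&\le C(t-r)^{\frac12-\sigma},\\
|y^0(t)|&\le C(t+h)^{-\sigma},&|y^0(t)-\ex^{-(t+h)A}B\xi|&\le C(t+h)^{\frac12-\sigma}.
\end{align*}
Put $q^0(t)=-\int_t^TG(\tau,t)^*y^0(\tau)\,\rmd\tau$. For small $h$,
\[
|q^0(t)|\le C\int_0^T\tau^{-\sigma}(\tau+h)^{-\sigma}\,\rmd\tau\le C\fkk(h).
\]
With an extra factor $(\tau+h)^{1/2}$ this integral is $o(\fkk(h))$, because $\fkk(h)\to\infty$. Hence $q^0(0)=-K(h)\xi+o(\fkk(h))$.

Next, $q=q^0-L^*L\ou$, and the kernel of $L^*L$ is bounded by the integrable function $C|t-r|^{1-2s}$. So, for every $\varepsilon>0$,
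\[
|q-q^0|_{L^\infty}\le\varepsilon|\ou|_{L^\infty}+C_\varepsilon\|\ou\|.
\]
Here $\beta|\ou|\le|q|$, which is bounded by \eqref{q-holder}, and $\beta\|\ou\|^2\le\|y^0\|^2\le C\fkk(h)$. It follows first that $|q|_{L^\infty}\le C\fkk(h)$, and then that $|q-q^0|_{L^\infty}=o(\fkk(h))$. Together with \eqref{kernel}, this proves \eqref{q0}.

Fix a small $h$. By \eqref{q0} and \eqref{q-holder}, there is $t_1>0$ such that $q$ does not vanish on $[0,t_1]$, for any unit vector $\xi$. Suppose that $\ou\in\clU^1_T$ for all these $\xi$. Then $\ou$ belongs to an extremal, so it is continuous by Lemma~\ref{L:H0}. It does not vanish on $(0,t_1)$, and hence it uses a single actuator $j(\xi)$ there. By the continuity of $y_0\mapsto\ou$, the index $j(\xi)$ is locally constant on the unit sphere, which is connected. However, by \eqref{q0} and \eqref{order}, $j(\xi)=i$ when $\xi$ is the $i$th coordinate vector. This is a contradiction.
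\end{proof}

\section{Controls with finitely many switches}\label{S:price}
\begin{theorem}\label{T:price}
Let $\Arc$ be Lipschitz on $(0,T)$ and let $y_0\in H$. Then the conclusions of Theorem~\ref{T:price-Intro} hold for \eqref{sys-abs}, with $\gamma=2-2\sigma$ and
\[
c_*=\frac\kappa{(2\pi)^{1+\gamma}\sin(\pi\sigma)}.
\]
\end{theorem}

\subsection{Auxiliary results}
The set $\clS_N$ is weakly sequentially closed, because the times $t_l$ converge along subsequences. Hence $J_T$ has a minimizer in $\clS_N$.

For $u\in\clS_N$, let $\chi_j$ be the indicator function of the union of the intervals assigned to the $j$th actuator. Put $g_j\coloneqq(|q|_\infty^2-q_j^2)/(2\beta)\ge0$. By \eqref{os-rel} we have $\theta_jg_j=0$ and $q\cdot\ou=\beta|\ou|_1^2=|q|_\infty^2/\beta$. Expanding the state term around $\ou$ and using \eqref{nogap}, we find
\begin{equation}\label{gap}
J_T(u)-\clV_T(y_0)=\frac12\|L(u-\ou)\|^2+\sum_{j=1}^M\int_0^T\Bigl(\frac1{2\beta}(\beta u_j-\chi_jq_j)^2+\chi_jg_j\Bigr)\,\rmd t.
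\end{equation}

Functions on $(0,T)$ are extended by zero. Let $S_\lambda$ be the convolution with $\lambda\ex^{-\lambda t}1_{t>0}$, which is a contraction on $L^2(\bbR)$. Put $Q_\Lambda(w)\coloneqq\int_\bbR\psi_\Lambda|\widehat w|^2\,\rmd\omega$. By Plancherel's theorem and the substitution $\lambda=N\ell$,
\begin{equation}\label{Q}
N^\gamma Q_\Lambda(w)=\int_{\Lambda/N}^\infty\ell^{2\sigma-3}\|S_{N\ell}w\|^2\,\rmd\ell.
\end{equation}
Let $\chi$ be a periodic train of unit pulses with frequency $\lambda f$, each pulse filling the fraction $\theta$ of the period. By Parseval's identity, the mean of $(S_\lambda\chi)^2$ is $\theta^2+\Psi(\theta,f)$, where
\[
\Psi(\theta,f)\coloneqq\frac2{\pi^2}\sum_{n=1}^\infty\frac{\sin^2(\pi n\theta)}{n^2(1+4\pi^2n^2f^2)}.
\]
This function is continuous on $[0,1]\times[0,\infty)$ and nonincreasing in $f$. We have
\[
\int_0^\infty\frac{\ell^{2\sigma-1}}{\ell^2+r^2}\,\rmd\ell=\frac{\pi r^{-\gamma}}{2\sin(\pi\sigma)},\qquad r>0.
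\]
Together with \eqref{os-rel} and \eqref{E}, this yields, for $\varpi\ge0$,
\begin{equation}\label{EPsi}
\frac\kappa{2\beta^2}\sum_{j=1}^Mq_j^2\int_0^\infty\ell^{2\sigma-3}\Psi(\theta_j,\varpi/\ell)\,\rmd\ell=E\varpi^{-\gamma}.
\end{equation}
For $\varpi=0$ the right-hand side is understood as $\infty$ if $E>0$ and as $0$ if $E=0$.

The next lemma says that equally spaced pulses produce the least ripple. It is a form of the periodicity result in \cite{GLL}, for which we give a short direct proof.

\begin{lemma}\label{L:pwm}
Let $\chi$ be the indicator function of at most $n$ subintervals of a bounded interval $I$, and let $\theta$ be its mean over $I$. If $x\colon I\to[0,1]$ solves $\dot x=\lambda(\chi-x)$, then
\[
\frac1{|I|}\int_Ix^2\,\rmd t\ge\theta^2+\Psi\Bigl(\theta,\frac n{\lambda|I|}\Bigr)-\frac2{\lambda|I|}.
\]
\end{lemma}

\begin{proof}
Extend $\chi$ periodically. Replacing $x$ with the periodic solution changes $\int_Ix^2$ by at most $2/\lambda$. So we let $x$ be periodic and prove the bound without the last term. We may assume that $0<\theta<1$ and, by the monotonicity of $\Psi$, that there are exactly $n$ pulses per period.

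During the $i$th pulse, $x$ rises from a value $x_i^-$ to a value $x_i^+$, both in $(0,1)$. Since $\int_Ix\dot x=0$,
\[
\int_Ix^2\,\rmd t=\int_Ix\chi\,\rmd t=\theta|I|-\frac1\lambda\sum_{i=1}^n(x_i^+-x_i^-).
\]
Put $r_i=\log\frac{1-x_i^-}{1-x_i^+}$ and $r_i'=\log\frac{x_i^+}{x_i^-}$. The $i$th pulse lasts $r_i/\lambda$, and the following pause lasts $\lambda^{-1}\log(x_i^+/x_{i+1}^-)$. Summing over a period gives $\sum r_i=\lambda\theta|I|$ and $\sum r_i'=\lambda(1-\theta)|I|$. A direct computation shows that
\[
x_i^+-x_i^-=\frac2{\coth(r_i/2)+\coth(r_i'/2)}.
\]
This is the harmonic mean of the positive concave functions $\tanh(r_i/2)$ and $\tanh(r_i'/2)$, so it is concave in $(r_i,r_i')$. By Jensen's inequality, the sum of the rises is at most its value for $n$ identical, equally spaced pulses. For those, the mean of $x^2$ is $\theta^2+\Psi(\theta,n/(\lambda|I|))$.
\end{proof}

\subsection{The upper bound}
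Let $\varrho(t)=\min\{t,T-t\}$, and let $\varpi$ be a continuous probability density on $(0,T)$ with $\varpi\asymp\varrho^{-3/4}$. Divide $(0,T)$ into $N$ cells of $\varpi$-measure $1/N$. The first and last cells have length $O(N^{-4})$. Any other cell has length at most $C\varrho(t)^{3/4}/N$, for each of its points $t$.

Each cell is used for one round, in which the time assigned to the $j$th actuator is the integral of $\theta_j$ over the cell. This defines $\chi_j^N$. Put
\[
u_j=\beta^{-1}\chi_j^Nq_j,\qquad w=u-\ou,\qquad W_j(t)=\int_0^t(\chi_j^N-\theta_j)\,\rmd\tau.
\]
Then $u\in\clS_N$ and $\beta w_j=q_j\dot W_j$. The function $W_j$ vanishes at the endpoints of the cells, and $|W_j|$ is bounded on each cell by the integral of $\theta_j$ over that cell. By Lemma~\ref{L:sob} and the Cauchy--Schwarz inequality, $\varrho^{3/4}\dot q\in L^1(0,T)$.

We first estimate the last term in \eqref{gap}. We have $|\dot g_j|\le C|\dot q|$ and
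\[
\int_0^T\chi_j^Ng_j\,\rmd t=\int_0^T\dot W_jg_j\,\rmd t=-\int W_j\dot g_j\,\rmd t+O(N^{-4}),
\]
where the last integral omits the first and last cells. On $\{g_j=0\}$ we have $\dot g_j=0$ almost everywhere. On the open set $\{g_j>0\}$ we have $\theta_j=0$, so at each of its points $W_j$ vanishes for large $N$. By dominated convergence, $\int_0^T\chi_j^Ng_j\,\rmd t=o(N^{-1})$.

The same integration by parts gives $\int_0^tw\,\rmd\tau=O(N^{-1})$, uniformly in $t$. Consequently
\begin{equation}\label{dom}
|\widehat w(\omega)|\le C\frac{1+|\omega|}N,\qquad\|S_{N\ell}w\|^2\le C\min\{\ell^2,1\}\quad\text{for }N\ell\ge1.
\end{equation}
Fix $\ell>0$ and put $x_N=S_{N\ell}\chi_j^N$. Since $q_j$ is continuous on $[0,T]$,
\[
\beta S_{N\ell}w_j=q_j(x_N-\theta_j)+o(1)\quad\text{in }L^2(\bbR).
\]
Also, $x_N\rightharpoonup\theta_j$. Let $t$ be a Lebesgue point of $(\theta_1,\dots,\theta_M)$. The cell containing $t$, and any fixed number of preceding cells, have lengths $(1+o(1))/(N\varpi(t))$ and are divided in the proportions $\theta_i(t)+o(1)$. Since the kernel of $S_{N\ell}$ decays exponentially on the scale $1/N$, the mean of $x_N^2$ over the cell containing $t$ tends to $\theta_j(t)^2+\Psi(\theta_j(t),\varpi(t)/\ell)$. Hence
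\[
\beta^2\|S_{N\ell}w_j\|^2\to\int_0^Tq_j^2\,\Psi(\theta_j,\varpi/\ell)\,\rmd t.
\]
By \eqref{Q}, \eqref{EPsi}, \eqref{dom}, and dominated convergence,
\[
\frac\kappa2N^\gamma Q_1(w)\to\int_0^TE\varpi^{-\gamma}\,\rmd t.
\]

By \eqref{symbol} and the first bound in \eqref{dom}, we have $|L_0w|_{L^2(\bbR,H)}^2=\kappa Q_1(w)+o(N^{-\gamma})$, and $N^{\gamma/2}L_0w$ tends weakly to zero. The linear mapping $L_0w\mapsto Lw-L_0w$ is bounded from $L^2((0,T),H)$ into $W((0,T),V,V')$, so it is compact on $L^2((0,T),H)$. Thus $\|Lw-L_0w\|=o(N^{-\gamma/2})$, and \eqref{gap} gives
\[
\limsup_{N\to\infty}N^\gamma\Bigl(\min_{\clS_N}J_T-\clV_T(y_0)\Bigr)\le\int_0^TE\varpi^{-\gamma}\,\rmd t.
\]
Finally, take $\varpi$ proportional to $\varphi+\varepsilon\varrho^{-3/4}$, with $0\le\varphi\in\clC([0,T])$. Let $\varphi\to E^{1/(1+\gamma)}$ in $L^1$ and almost everywhere, and then let $\varepsilon\to0$. This proves the upper bound in \eqref{price}.

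\subsection{The lower bound}
Let $u^N$ minimize $J_T$ in $\clS_N$, with indicator functions $\chi_j^N$, and put $w=u^N-\ou$. By the upper bound and \eqref{gap},
\begin{equation}\label{apriori}
\|Lw\|^2=O(N^{-\gamma}),\qquad\beta w_j=q_j(\chi_j^N-\theta_j)+o(1)\quad\text{in }L^2(0,T).
\end{equation}
As $L$ is injective, $w\rightharpoonup0$. Hence $\chi_j^N\rightharpoonup\theta_j$ on $\{q_j\ne0\}$. Consider any subsequence along which $\mu_N=\frac1N\sum_{n=1}^N\delta_{t_{nM}}$ converges weakly to a probability measure $\mu$. Let $\varpi$ be the density of the absolutely continuous part of $\mu$.

Fix $\zeta\in\clC_c^\infty(0,T)$ with $0\le\zeta\le1$. We apply \eqref{fourier} with $(Lw,w)$ in place of $(y,u)$. The norm of $f_1$ in $L^2(\bbR,V')$ is then at most $C\|Lw\|$, and the norm of $(\rmi\omega+A)^{-1}$ in $\clL(V',H)$ is at most $C(1+|\omega|)^{-1/2}$. Therefore $Q_1(\zeta w)=O(N^{-\gamma})$ and, for $\omega_0\ge1$,
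\[
\int_{|\omega|>\omega_0}\bigl|(\rmi\omega+A)^{-1}B\,\widehat{\zeta w}\bigr|_H^2\,\rmd\omega\le\bigl(1+C\omega_0^{-1/2}\bigr)\|Lw\|^2.
\]
We have $\psi_{\sqrt N}\le\psi_1$, and $\psi_{\sqrt N}/\psi_1\to0$ uniformly on $[-\omega_0,\omega_0]$. Since $\omega_0$ is arbitrary, \eqref{symbol} leads to
\begin{equation}\label{low1}
\|Lw\|^2\ge\kappa Q_{\sqrt N}(\zeta w)-o(N^{-\gamma}).
\end{equation}

Fix $\ell>0$ and $j$, and put $x_N=S_{N\ell}\chi_j^N$. By \eqref{apriori},
\[
\beta S_{N\ell}(\zeta w_j)=\zeta q_j(x_N-\theta_j)+o(1)\quad\text{in }L^2(\bbR),
\]
and $x_N\rightharpoonup\theta_j$ on $\{q_j\ne0\}$. Let $\Xi$ be a weak-$*$ cluster point of $x_N^2$ in $L^\infty(0,T)$. Let $I\subset(0,T)$ be a compact interval on which $q_j\ne0$, and let $\theta_I$ be the mean of $\theta_j$ over $I$. The function $\chi_j^N$ has at most $N\mu_N(I)+1$ pulses in $I$, and $\limsup\mu_N(I)\le\mu(I)$. By Lemma~\ref{L:pwm},
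\[
\frac1{|I|}\int_I\Xi\,\rmd t\ge\theta_I^2+\Psi\Bigl(\theta_I,\frac{\mu(I)}{\ell|I|}\Bigr).
\]
Lebesgue's differentiation theorem gives $\Xi-\theta_j^2\ge\Psi(\theta_j,\varpi/\ell)$ almost everywhere on $\{q_j\ne0\}$. Thus
\[
\liminf_{N\to\infty}\beta^2\|S_{N\ell}(\zeta w_j)\|^2\ge\int_0^T\zeta^2q_j^2\,\Psi(\theta_j,\varpi/\ell)\,\rmd t.
\]
We combine this with \eqref{gap}, \eqref{low1}, \eqref{Q}, Fatou's lemma, and \eqref{EPsi}, and then let $\zeta\uparrow1$. Along the subsequence,
\[
\liminf_{N\to\infty}N^\gamma\bigl(J_T(u^N)-\clV_T(y_0)\bigr)\ge\int_0^TE\varpi^{-\gamma}\,\rmd t\ge\Bigl(\int_0^TE^{\frac1{1+\gamma}}\,\rmd t\Bigr)^{1+\gamma},
\]
by H\"older's inequality and $\int_0^T\varpi\,\rmd t\le1$. This proves \eqref{price}.

By \eqref{E}, $E$ vanishes almost everywhere exactly when $\ou\in\clU_T^1$. By \eqref{nogap}, this means that \eqref{P} has a minimizer. Otherwise, the upper bound forces equality in H\"older's inequality. Then $\int_0^T\varpi\,\rmd t=1$ and $\varpi$ is proportional to $E^{1/(1+\gamma)}$, which identifies $\mu$. The proof of Theorem~\ref{T:price} is complete. \qed

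\section{Receding horizon control}\label{S:rhc}
\subsection{The algorithm}
Let $\oV_T(t_0,y_0)$ be the infimum of the cost \eqref{Prel} taken over $(t_0,t_0+T)$, with $y(t_0)=y_0$. Fix a sampling time $\delta>0$, a horizon $T>\delta$, and $N\ge1$. For $k=0,1,\dots$ the following steps are performed.
\begin{enumerate}
\item Minimize the convex cost \eqref{Prel} on $(k\delta,k\delta+T)$, starting from the current state $y_{\rm rh}(k\delta)$.
\item Restrict the minimizer to $(k\delta,k\delta+\delta)$ and apply $\clR_N$ to it.
\item Use the result as the control $u_{\rm rh}$ on $(k\delta,k\delta+\delta)$.
\end{enumerate}
The control $u_{\rm rh}$ is a piecewise constant switching control, with at most $MN$ switches per sampling interval.

\subsection{Stability and suboptimality}
\begin{theorem}\label{T:rhc}
Suppose only Assumptions~\ref{A:A} and~\ref{A:Arc}, and \eqref{fcc}. For every $\delta>0$ and $\alpha\in(0,1)$ there are positive constants $T^*$, $N^*$, $C$, and $\mu$ such that, for all $T\ge T^*$, $N\ge N^*$, and $y_0\in V'$,
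\[
\alpha J_\infty(u_{\rm rh})\le\oV_\infty(0,y_0)\qquad\text{and}\qquad|y_{\rm rh}(t)|_{V'}\le C\ex^{-\mu t}|y_0|_{V'},\quad t\ge0.
\]
In particular, $\clV_\infty(y_0)=\oV_\infty(0,y_0)$.
\end{theorem}

\begin{proof}
The constants below are independent of $T$, $N$, and $k$. The square root of the cost \eqref{Prel} is a seminorm of the pair formed by the initial state and the control. Hence $\oV_T(t_0,\cdot)^{1/2}$ is a seminorm, and by \eqref{fcc} it is bounded by $C|\cdot|_{V'}$.

Every solution satisfies $\bigl|\frac{\rmd}{\rmd t}|y|_{V'}^2\bigr|\le C(|y|_H^2+|u|^2)$. So, on an interval $I$ of length $\delta$,
\begin{equation}\label{obs}
\max_{t\in\overline I}|y(t)|_{V'}^2\le C\int_I\bigl(|y|_H^2+\beta|u|^2\bigr)\,\rmd t.
\end{equation}

Put $r_k=|y_{\rm rh}(k\delta)|_{V'}^2$ and $F_k=\oV_T(k\delta,y_{\rm rh}(k\delta))$. Let $\overline y$ be the optimal state of the $k$th subproblem. Let $\overline c_k$ be the part of its cost incurred on $(k\delta,k\delta+\delta)$, and let $c_k$ be the cost of $u_{\rm rh}$ on that interval. Since $F_k\le Cr_k$, there is $t'\in(k\delta+\delta,k\delta+T)$ with $|\overline y(t')|_{V'}^2\le Cr_k/(T-\delta)$. Following the minimizer up to time $t'$, and a control from \eqref{fcc} afterwards, we obtain
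\[
\oV_T(k\delta+\delta,\overline y(k\delta+\delta))\le F_k-\overline c_k+\frac{Cr_k}{T-\delta}.
\]
By Lemma~\ref{L:round}, \eqref{obs}, and the seminorm property,
\[
c_k\le\overline c_k+C\eta_Nr_k,\qquad F_{k+1}\le\oV_T(k\delta+\delta,\overline y(k\delta+\delta))+C\eta_Nr_k.
\]
Moreover $r_k\le Cc_k$, by \eqref{obs}. For large $T$ and $N$ it follows that
\[
F_{k+1}+\alpha c_k\le F_k.
\]
Summation gives $\alpha J_\infty(u_{\rm rh})\le F_0\le\oV_\infty(0,y_0)$. Since $F_k\le Cr_k\le Cc_k$, the sequence $F_k$ decays geometrically. So does $c_k\le F_k/\alpha$, and \eqref{obs} gives the exponential decay of the state. The last assertion follows from $\oV_\infty(0,y_0)\le\clV_\infty(y_0)\le J_\infty(u_{\rm rh})$, by letting $\alpha\to1$.
\end{proof}

\begin{corollary}\label{C:inf}
Let Assumptions~\ref{A:A}--\ref{A:B} and \eqref{fcc} hold, and let $\Arc$ be real analytic on $\bbR_+$. Then a minimizer of \eqref{P} with $T=\infty$ has at most one component which is not identically zero.
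\end{corollary}

\begin{proof}
By Theorem~\ref{T:rhc}, such a minimizer $u$ also minimizes $\oJ_\infty$. For each $T<\infty$, its restriction to $(0,T)$ therefore minimizes $\oJ_T(u)+\oV_\infty(T,y(T))$. The terminal cost is convex and continuous on $V'$. By the sum and chain rules for subdifferentials, there is an adjoint state with $p(T)\in V$ such that $q(t)$ is a subgradient of $\frac\beta2|\cdot|_1^2$ at $u(t)$, for almost all $t$. Since $|v|_1=|v|$ when $|v|_0\le1$, this implies \eqref{max} with $m=1$. Theorem~\ref{T:rigid} applies on $(0,T)$, and $T$ is arbitrary.
\end{proof}

\section{Proofs of Theorems~\ref{T:rigid-Intro}--\ref{T:price-Intro}}\label{S:concrete}
\subsection{Satisfiability of Assumptions~\ref{A:A}--\ref{A:B}}
System \eqref{sys} takes the form \eqref{sys-abs} with $A=-\nu\Delta+\mathbf1$, with $B\xi=\sum_j\xi_j\delta_{x^j}$, and with
\[
\langle\Arc y,\phi\rangle=\bigl(y,(a-1)\phi-\nabla\cdot(b\phi)\bigr)_H,\qquad y\in H,\quad\phi\in V.
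\]
For $d\le3$, interior elliptic regularity gives $\delta_{x^j}\in H_{-1}$. Assumptions~\ref{A:A} and~\ref{A:Arc} follow, and $\Arc$ inherits the time regularity of \eqref{coef}.

At interior points, the heat kernel differs from the Gaussian kernel of $\bbR^d$ by a term which is exponentially small as $t\to0$, for each of the boundary conditions considered; see \cite{LS}. Since the points $x^j$ are distinct,
\[
\lim_{t\to0}\,(4\pi\nu t)^{d/2}\sum_n\ex^{-t\alpha_n}\langle B\xi,e_n\rangle^2=|\xi|^2.
\]
Karamata's Tauberian theorem \cite[Sect.~XIII.5]{Fel} gives the limit in Assumption~\ref{A:B}, with
\[
\sigma=\frac d4,\qquad\kappa=\frac1{(4\pi\nu)^{d/2}\,\Gamma(d/2)},
\]
where $\Gamma$ is Euler's function. The requirement $\frac12\le\sigma<1$ holds exactly for $d\in\{2,3\}$.

Theorem~\ref{T:rigid-Intro} now follows from Lemma~\ref{L:pmp}, Theorem~\ref{T:rigid}, and Corollary~\ref{C:inf}. Theorem~\ref{T:nonex-Intro} follows from Theorem~\ref{T:nonex}. Theorem~\ref{T:price-Intro} follows from Theorem~\ref{T:price}, with $\kappa=(4\pi\nu)^{-1}$ for $d=2$ and $\kappa=(4\pi^2\nu^{3/2})^{-1}$ for $d=3$. \qed

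\begin{remark}
The abstract results also apply to the heat equation on $(0,\pi)$ with Dirichlet controls at the two endpoints. There $\alpha_n=n^2$ and $\langle B\xi,e_n\rangle=\sqrt{2/\pi}\,n(\xi_1-(-1)^n\xi_2)$, so Assumption~\ref{A:B} holds with $\sigma=\frac34$.
\end{remark}

\subsection{On the one-dimensional case}
\begin{proposition}\label{P:1d}
Let $\Omega=(0,\pi)$ with Dirichlet conditions, $\nu=1$, $a=b=0$, and $(x^1,x^2)=(\frac\pi3,\frac{2\pi}3)$. For each $T<\infty$ there is $y_0$ such that, for all large $\beta$, problem \eqref{P} has a minimizer which uses both actuators and switches exactly once.
\end{proposition}

\begin{proof}
Take $A=-\partial_x^2$ and $\Arc=0$. The statements \eqref{os-rel} and \eqref{nogap} do not use Assumption~\ref{A:B}. Put $\tau=T-t$ and $c=\sinh(2T)/\sinh(8T)$. For a suitable combination $y_0$ of $\sin x$, $\sin2x$, and $\sin4x$, the adjoint state of the uncontrolled solution is
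\[
p^0=\sinh(\tau)\sin x+\sinh(4\tau)\sin2x+c\sinh(16\tau)\sin4x.
\]
For $q^0=-B^*p^0$ we find
\[
q_1^0+q_2^0=-\sqrt3\sinh\tau,\qquad q_1^0-q_2^0=-\sqrt3\sinh(4\tau)\bigl(1-4c\cosh(4\tau)\cosh(8\tau)\bigr).
\]
On $[0,T]$ the first function vanishes only at $T$, and the second only at $\frac T2$ and $T$. All these zeros are simple.

We have $B\in\clL(\bbR^2,H_{-1/3})$. In particular, $q$ and $\ou$ are bounded, because $p\in\clC([0,T],V)$. By Duhamel's formula, $L\ou$ is bounded in $H_{1/2}$, and $p-p^0$ is bounded in $H_{4/3}$, in both cases by $C|\ou|_{L^\infty}$. The adjoint equation then gives
\[
|q-q^0|_{W^{1,\infty}(0,T)}\le C|\ou|_{L^\infty}\le C\beta^{-1}|q|_{L^\infty}.
\]
Hence $q\to q^0$ in $W^{1,\infty}(0,T)$ as $\beta\to\infty$, and $q(T)=0$. For large $\beta$, the function $q_1^2-q_2^2$ has exactly one zero in $[0,T)$, where it changes sign. The claim follows from \eqref{os-rel} and \eqref{nogap}.
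\end{proof}

\section{Final comments}\label{S:final}
For point actuators in dimensions two and three, and coefficients analytic in time, a finite horizon switching problem is either solved by a single actuator or has no solution. Its infimum is given by the convex problem \eqref{Prel}. Theorem~\ref{T:price-Intro} shows how a limited number of rounds should be distributed in time, and what is lost by the limitation.

Several questions remain open. For coefficients that are only smooth in time, Lemmas~\ref{L:H0} and~\ref{L:Hk} show that a minimizer can turn the $j$th actuator on or off only where $q_j$ vanishes to infinite order. Remark~\ref{R:smooth} produces such switches by means of a target. We do not know whether smooth coefficients can produce them when $\yd=0$.

The constant in \eqref{price} refers to a cyclic order of the actuators. For $M\ge3$ and an arbitrary order, only the exponent has been determined. Finally, the proofs use that the state is penalized at the actuators, so they do not apply to observation regions located away from the points $x^j$. Semilinear equations are not covered either.

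\end{document}
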